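# What the Global Iterates of Scaffold Reveal on Quadratics

Claude

*Autonomous unpublished manuscript*

***Abstract*—Secure aggregation shows the server only the average of the local models. For FEDAVG on quadratics with exact gradients, this average leaves the individual objectives undetermined. We ask whether the same holds for SCAFFOLD, whose control variates relax at a different rate in each eigenspace of each local Hessian. It does not. For ridge regression with at least two local steps, in an explicit range of dimensions, the global iterates of one honest run determine almost every collection of local objectives. The reconstruction is explicit and uses an optimal number of rounds up to a constant. For stochastic gradients, we prove a sharp threshold. With $N$ clients holding $k$ samples in dimension $d$, random eigenvectors and log-spaced eigenvalues, a server that chooses its broadcasts needs $\exp\{(\pi^2+o(1))Nk/(d\log(\gamma HL))\}$ runs, and this many suffice. Here $\gamma$ is the step size, $H$ the number of local steps and $L$ the smoothness constant.**

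***Index Terms*—federated learning, local training, control variates, secure aggregation, identifiability**

## I. INTRODUCTION

Federated learning is often combined with secure aggregation [1], so that the server learns only the average of the clients' messages. In FEDAVG [2], clients keep no state. On a quadratic problem with fixed hyperparameters, the average is then the same affine function of the broadcast model at every round, and long observation reveals nothing beyond this function.

In SCAFFOLD [3], each client keeps a control variate. Analyses of this algorithm have focused on its convergence rate and stationary error [4]–[6]. In particular, Mangold and Moulines [4] treat quadratics one eigenspace at a time, and find that a control variate relaxes at a rate set by the local eigenvalue. They bound the slowest of these rates. But components with different rates can be separated even after they have been summed. This raises a different question: *do the global iterates of SCAFFOLD determine the individual clients?*

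Known attacks exploit other features. Local least-squares models can be reconstructed from a client's individual messages [7]. Aggregation can be undone when participation varies [8], when clients receive different models [9], or when the architecture is modified [10]. In decentralized learning, linear dynamics expose distant nodes through the messages of neighbors [11].

The closest work is [12], which recovers and groups some of the training samples from honest aggregated FEDAVG iterates. It relies on ReLU activation patterns and a prior on the data. In the other direction, [13] bounds the information leaked by aggregated updates. To our knowledge, reconstruction from the memory in the control variates has not been studied.

Our contributions are as follows.

- We reconstruct all local ridge objectives from **one honest run**, with exact gradients, full participation and fixed hyperparameters (Theorem 1). With one sample per client, this covers up to $d(d-1)/2$ clients. For general quadratics and any $N$, one run leaves finitely many candidates (Proposition 2).
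- We bound what **any server** can learn about the linear terms from stochastic gradients, whatever the Hessians and the length of the runs (Theorem 2).
- We match this bound, including the **constant in the exponent** (Theorem 3 and Corollary 1). The number of clients needed to prevent reconstruction is proportional to $\log(\gamma HL)$.

We use classical tools: Prony's method and Hankel realization [14], Zolotarev's rational functions [15], and Blaschke–Potapov products [16]. Our conditioning lemma is related to bounds for random block Krylov matrices [17], which concern square matrices and do not seek the exact exponent.

Section II sets up the problem, and Section III contains the results and proofs. Section IV gives examples, and Section V discusses limitations.

**Notations.** We write $\operatorname{avg}_c=\frac1N\sum_{c=1}^N$. Norms are Euclidean or operator norms. The symbol $\top$ denotes transposition without conjugation, and $0^0=1$.

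## II. PROBLEM SETUP

**Federated learning.** Client $c$ holds the objective $\frac12\theta^\top A_c\theta-b_c^\top\theta$, where

$$A_c=\mu\,\mathrm{Id}+\sum_{i\in I_c}(a_i-\mu)u_iu_i^\top,\qquad b_c=\sum_{i\in I_c}y_iu_i. \tag{1}$$

The sets $I_c$ have size $k\le d$ and partition $\{1,\dots,n\}$, with $n=Nk$. Each frame $(u_i)_{i\in I_c}$ is orthonormal in $\mathbb R^d$, and $0<\mu<a_i\le L$. We call $(a_i,u_i)$ a *mode*.

For $k<d$, this is ridge regression with $k$ samples per client. For $k=d$, it is the general quadratic setting of [4]. A *federation* is the unordered list of the pairs $(A_c,b_c)$. "Almost every" refers to Lebesgue measure for $(a_i,y_i)$ and Haar measure for the frames.

**SCAFFOLD.** Fix $0<\gamma\le1/L$ and $H\ge2$, and set $\tau=\gamma H$. A *run* starts from $\xi_c^0=0$. In round $t$, client $c$ sets $\theta_c^{t,0}=\theta^t$ and computes

$$\begin{aligned}
\theta_c^{t,h+1}&=\theta_c^{t,h}-\gamma\big(A_c\theta_c^{t,h}-b_c+\xi_c^t+\varepsilon_c^{t,h+1}\big),\qquad 0\le h<H,\\
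\xi_c^{t+1}&=\xi_c^t+(\theta_c^{t,H}-\theta^{t+1})/\tau .
\end{aligned}$$

Gradients are *exact* if all $\varepsilon_c^{t,h}$ vanish.

**What the server sees.** The server knows $N,k,\mu,L,\gamma,H$ and the noise level. It observes only $\bar\theta^{t+1}=\operatorname{avg}_c\theta_c^{t,H}$. An *honest* server broadcasts $\theta^{t+1}=\bar\theta^{t+1}$, so its observations are available to anyone who sees the global models. A *probing* server may broadcast any $\theta^{t+1}$, provided that all clients receive the same vector.

**Two dimension counts.** Federations form a family of dimension $n(d-(k-3)/2)>nd/2$. The first $T$ iterates of an honest run with exact gradients are a polynomial function of the federation with values in $\mathbb R^{Td}$. Reconstruction for almost every federation therefore requires $T>n/2$.

For FEDAVG with exact gradients, the response of the clients is an affine map with symmetric linear part. On the span of the $u_i$, of dimension $d'=\min(n,d)$, it has $d'(d'+3)/2$ parameters. For $N\ge2$, this is less than $n(d'-(k-3)/2)$. Almost every federation thus has a continuum of alternatives that no server can distinguish from it. The same holds for SCAFFOLD with $H=1$.

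## III. SHARP RECONSTRUCTION FOR QUADRATICS

**SCAFFOLD as a system with memory.** Define

$$\alpha(a)=(1-\gamma a)^H,\qquad \beta(a)=1-\frac1H\sum_{h=0}^{H-1}(1-\gamma a)^h=1-\frac{1-\alpha(a)}{\tau a}.$$

These are the two factors whose maximum gives the contraction rate in [4]. They are polynomials of degrees $H$ and $H-1$. On $[0,1/\gamma]$, $\beta$ increases strictly from $0$ to $1-1/H$. Their difference

$$\omega(a)=\alpha(a)-\beta(a)=(1-\beta(a))(1-\tau a)$$

vanishes there only at $1/\tau$.

Set $a_0=\mu$, and write $\alpha_i,\beta_i,\omega_i$ for the values at $a_i$. Let $B_c=\beta(A_c)$, $W_c=\omega(A_c)$, and

$$K_t=\operatorname{avg}_cB_c^tW_c,\qquad h_t=\operatorname{avg}_cB_c^tb_c,\qquad e_c^t=-\gamma\sum_{h=1}^H(\mathrm{Id}-\gamma A_c)^{H-h}\varepsilon_c^{t,h}.$$

**Lemma 1.** *For any server, the observable vectors $o^{t+1}=\bar\theta^{t+1}+\sum_{s=1}^t(\bar\theta^s-\theta^s)$ satisfy*

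$$o^{t+1}=\operatorname{avg}_cB_c^{t+1}\theta^0+\sum_{s=0}^tK_{t-s}\theta^s+\tau(h_0-h_{t+1})+\operatorname{avg}_c\sum_{s=0}^tB_c^{t-s}e_c^s. \tag{2}$$

*Proof.* The local steps give $\theta_c^{t,H}=\alpha(A_c)\theta^t+\tau(\mathrm{Id}-B_c)(b_c-\xi_c^t)+e_c^t$. Following [4], put $x_c^t=\theta^t+\tau\xi_c^t$. Then

$$x_c^{t+1}=\theta_c^{t,H}+\tau\xi_c^t=B_cx_c^t+W_c\theta^t+\tau(\mathrm{Id}-B_c)b_c+e_c^t. \tag{3}$$

Unroll from $x_c^0=\theta^0$ and use $\operatorname{avg}_cx_c^{t+1}=o^{t+1}$. □

We will use the differences

$$g_t=h_t-h_{t+1}=\frac1N\sum_{i=1}^n\beta_i^t(1-\beta_i)y_iu_i. \tag{4}$$

Recall also Prony's method. If $v^t=\sum_j\lambda_j^tv_j$ has at most $r$ terms, with distinct $\lambda_j\in\mathbb C$ and nonzero vectors $v_j$, then $v^0,\dots,v^{2r-1}$ determine the pairs $(\lambda_j,v_j)$. They are computed by linear algebra and root finding.

**Consequence 1: a server that stalls.**

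**Proposition 1.** *With exact gradients and any $N,k,d$, a server that broadcasts $0$ for $2n$ rounds reconstructs almost every federation.*

*Proof.* By (2), the server obtains $g_0,\dots,g_{2n-1}$. Almost surely the $\beta_i$ are distinct and the $y_i$ are nonzero, so Prony's method gives all $a_i$ and $y_iu_i$. Almost surely, two distinct modes are orthogonal exactly when they belong to the same client. □

**Consequence 2: one honest run.** In an honest run, feedback through the server displaces the rates $\beta_i$, so they can no longer be read off. With exact gradients, (3) shows that the stacked increments $m^t=(x_c^{t+1}-x_c^t)_c$ obey

$$m^{t+1}=Mm^t,\qquad M=B+WC,\qquad v^t:=\theta^{t+1}-\theta^t=Cm^t.$$

Here $B=\operatorname{diag}(B_c)$, $W$ stacks the $W_c$, and $C$ averages the blocks. Initially, $m_c^0=\tau(\mathrm{Id}-B_c)(b_c-A_c\theta^0)$. With $f_i(\lambda)=(\lambda-\alpha_i)/(\lambda-\beta_i)$, define the symmetric rational matrix

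$$F(\lambda)=\mathrm{Id}-C(\lambda-B)^{-1}W=f_0\,\mathrm{Id}+\frac1N\sum_{i=1}^n(f_i-f_0)u_iu_i^\top. \tag{5}$$

The identity $C(\lambda-B)^{-1}(\lambda-M)=FC$ gives

$$C(\lambda-M)^{-1}=F^{-1}C(\lambda-B)^{-1},\qquad F^{-1}=\mathrm{Id}+C(\lambda-M)^{-1}W. \tag{6}$$

The modes are encoded in the poles of $F$. The trajectory shows the poles of $F^{-1}$ and the directions of their residues, but the unknown $b_c$ mask the sizes of these residues. We recover the sizes from the shared ridge eigenvalue, which forces $F^{-1}(\beta_0)=0$.

> **Algorithm 1** Reconstruction from $\theta^0,\dots,\theta^{4n+2}$
>
> 1. Write $v^t=\sum_j\lambda_j^tv_j$ by Prony's method. If $n<d$, discard any term with $\lambda_j=\alpha_0$. Work in the span of the real and imaginary parts of the remaining $v_j$.
> 2. Solve the linear system $\sum_j\rho_j\,v_jv_j^\top/(\lambda_j-\beta_0)=\mathrm{Id}$ for $(\rho_j)$.
> 3. Form $F=\big(\mathrm{Id}+\sum_j\rho_jv_jv_j^\top/(\lambda-\lambda_j)\big)^{-1}$. Read the $a_i$ from its poles other than $\beta_0$, and $\pm u_i$ from the residues. Group orthogonal modes into clients.
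> 4. Compute $g_0,\dots,g_{n-1}$ from (2), and solve (4) for the $y_i$.

**Theorem 1.** *Assume that gradients are exact, $H\ge2$, $\gamma H\mu\ne1$, and*

$$N\ge3,\qquad 2k<d,\qquad Nk+d\le\binom{d-k+2}{2}. \tag{7}$$

*For every $\theta^0$ and almost every federation, Algorithm 1 reconstructs the federation from $4n+2$ rounds of one honest run.*

*Proof.* Steps 1–4 treat $n\ge d$, where the $u_i$ almost surely span $\mathbb R^d$.

*Step 1: A sufficient condition.* Let $E=\mathrm{Id}-\frac1N\sum_iu_iu_i^\top$. This is the average of the projectors orthogonal to the clients' frames. Let

$$q(\lambda)=(\lambda-\beta_0)^d\prod_{i=1}^n(\lambda-\beta_i)\,\det F(\lambda).$$

Since the determinant is affine in each $f_i$ with $i\ge1$, $q$ is a monic polynomial of degree $n+d$ whose coefficients are polynomial in the modes. Call the modes *good* if:

- **(G1)** $E$ is invertible, $\beta_0,\dots,\beta_n$ are distinct, all $\omega_i\ne0$, and $\alpha_0\notin\{\alpha_i,\beta_i\}$ for $i\ge1$.
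- **(G2)** The roots $\lambda_j$ of $q$ are simple and differ from $\beta_0,\dots,\beta_n$.
- **(G3)** If $w_j$ spans $\ker F(\lambda_j)$, the matrices $w_jw_j^\top$ are linearly independent over $\mathbb C$.

Assume (G1) and (G2). The space $\ker(B-\beta_0)\cap\ker C$ has dimension $Nd-n-d$, and $M$ acts on it as $\beta_0$. Since $\det(\lambda-M)=\det(\lambda-B)\det F$, the map induced by $M$ on the quotient has characteristic polynomial $q$. Hence $C(\lambda-M)^{-1}$ has only simple poles, located at the $\lambda_j$.

At a simple zero of $\det F$, the residue of $F^{-1}$ is symmetric of rank one, with range $\ker F$. Therefore (6) yields

$$F^{-1}=\mathrm{Id}+\sum_j\frac{\rho_jw_jw_j^\top}{\lambda-\lambda_j},\quad \rho_j\ne0,\qquad v_j=\rho_jw_jw_j^\top C(\lambda_j-B)^{-1}m^0. \tag{8}$$

Moreover, $(\lambda-\beta_0)F\to-\omega_0E$ as $\lambda\to\beta_0$, so $F^{-1}(\beta_0)=0$.

The scalar $w_j^\top C(\lambda_j-B)^{-1}m^0$ is affine in $y$, with linear part

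$$\frac\tau N\sum_i\frac{1-\beta_i}{\lambda_j-\beta_i}(w_j^\top u_i)\,y_i .$$

This form is nonzero because the $u_i$ span. For almost every $y$, we may thus normalize $w_j=v_j$. The system in line 2 then has a solution, which is unique under (G3), so line 3 recovers $F$.

By (5), the residue of $F$ at $\beta_i$ is $-\omega_iu_iu_i^\top/N$. Grouping works as in Proposition 1, and line 4 is an invertible Vandermonde system.

*Step 2: One example suffices.* By (6) and (8), $CM^tW=\sum_j\rho_j\lambda_j^tw_jw_j^\top$. Given (G1) and (G2), condition (G3) is thus equivalent to the independence of the matrices $CM^tW$ for $t<n+d$.

One good example therefore provides a polynomial that is nonzero at that example and whose nonvanishing implies goodness. It is a product of differences, determinants, values of $q$ and the discriminant of $q$. Let the $a_i$ range over $\mathbb R$. The parameter space is a connected analytic manifold because $k<d$, so this polynomial vanishes only on a null set.

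We build an example one mode at a time. During the construction, $N$ stays fixed and clients may hold fewer than $k$ modes.

*Step 3: Three modes in dimension three.* Give one mode to each of clients $1,2,3$, with $u_i^\top u_j=\epsilon$ for $i\ne j$. At $\epsilon=0$, $q$ is the product of the quadratics

$$q_i(\lambda)=(1-\tfrac1N)(\lambda-\alpha_0)(\lambda-\beta_i)+\tfrac1N(\lambda-\alpha_i)(\lambda-\beta_0).$$

Each has distinct roots when $a_i=\mu$. For fixed $\lambda$, $q_i(\lambda)$ is a nonzero polynomial in $a_i$. Also, $q_i(\beta_i)\ne0$ under (G1). Hence (G1) and (G2) hold for generic $a_1,a_2,a_3$ and small $\epsilon$.

With $U=[u_1,u_2,u_3]$, write

$$F=f_0\,UTU^\top,\qquad T=(U^\top U)^{-1}+\tfrac1N\operatorname{diag}(f_i/f_0-1).$$

If (G3) fails, some symmetric $S\ne0$ satisfies $w_j^\top Sw_j=0$ for all six roots. Then $\operatorname{tr}(SF^{-1})$ is constant, and it vanishes at $\beta_0$. The six entries of the adjugate of $T$ are then linearly dependent functions of $\lambda$.

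Put $T_i=1-\frac1N+\frac1Nf_i/f_0$. As $\epsilon\to0$, the diagonal entries of this adjugate tend to the products $T_iT_j$. The off-diagonal entries, divided by $\epsilon$, tend to the $T_i$. It therefore suffices to show that, for generic $a_i$, the relation

$$\sum_ip_iT_i+\sum_{i<j}r_{ij}T_iT_j=0$$

forces $p=r=0$.

Evaluating at $\infty$ and at $\beta_0$ gives $\sum p_i=\sum r_{ij}=0$. The residue at $\beta_i$ gives $p_i=-\sum_{j\ne i}r_{ij}T_j(\beta_i)$, where $r_{ji}=r_{ij}$. Set $\chi_i=1/f_0(\beta_i)$ and $l_i=f_i(\alpha_0)$. Summing the residue identities, and separately taking the double pole at $\alpha_0$, we obtain

$$\sum_{i<j}r_{ij}=0,\qquad \sum_{i<j}r_{ij}\big(\chi_if_j(\beta_i)+\chi_jf_i(\beta_j)\big)=0,\qquad \frac{r_{12}}{l_3}+\frac{r_{13}}{l_2}+\frac{r_{23}}{l_1}=0.$$

Multiply the second equation by $\beta_3/\alpha_3$ and let $a_3\to\infty$. Then $|\beta_3|\to\infty$ and $\beta_3/\alpha_3\to0$. The rows of the system in $(r_{12},r_{13},r_{23})$ tend to $(1,1,1)$, $(0,\chi_1,\chi_2)$ and $(0,1/l_2,1/l_1)$. Their determinant is

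$$\frac{\chi_1}{l_1}-\frac{\chi_2}{l_2}=\frac{\beta_1-\beta_0}{\alpha_1-\alpha_0}-\frac{\beta_2-\beta_0}{\alpha_2-\alpha_0}.$$

This is not identically zero, since $\alpha$ and $\beta$ have different positive degrees. Generically, then, $r=0$ and hence $p=0$. The configuration is good for small $\epsilon\ne0$.

*Step 4: Adding modes.* Add a mode $(a,u)$ to a good configuration, and suppose that $E_+=E-uu^\top/N$ is invertible. At $a=\mu$, the new polynomial is $(\lambda-\beta_0)q$, which has simple roots. As $a\to\mu$, the old roots and kernels are recovered in the limit, and one new root $\lambda_+$ tends to $\beta_0$.

For $a\ne\mu$ close to $\mu$, we have $\lambda_+\ne\beta_0$ because $E_+$ is invertible. Also,

$$\det F_+=\det F\cdot\Big(1+\frac1N\Big(\frac{\lambda-\alpha(a)}{\lambda-\beta(a)}-f_0\Big)u^\top F^{-1}u\Big).$$

Near $\beta_0$, $F^{-1}\sim-(\lambda-\beta_0)E^{-1}/\omega_0$ with $E\succ0$. Thus $\det F_+$ has a pole at $\beta(a)$, and $\lambda_+\ne\beta(a)$. The new kernel is spanned by $F(\lambda_+)^{-1}u$, whose direction tends to that of $E^{-1}u$. Goodness is therefore preserved, for $a\ne\mu$ close to $\mu$, if

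$$(E^{-1}u)(E^{-1}u)^\top\notin\operatorname{span}\{w_jw_j^\top\}. \tag{9}$$

We first raise the dimension. Suppose the modes are good and the $u_i$ form a basis of $\mathbb R^p$, as in Step 3. Then

$$F(\alpha_0)=\tfrac1N\textstyle\sum_if_i(\alpha_0)u_iu_i^\top\quad\text{is invertible.} \tag{10}$$

Embedding in $\mathbb R^{p+1}$ adds the simple root $\alpha_0$, with the new coordinate vector $\mathbf e_{p+1}$ as kernel vector. This preserves goodness.

Now add $u=(u'+\mathbf e_{p+1})/\sqrt2$, where $u'\in\mathbb R^p$ is a unit vector orthogonal to the receiving client's frame. The $u_i$ remain independent, so $E_+$ is invertible. The old matrices $w_jw_j^\top$ are block diagonal and the new one is not, so (9) holds.

Continue up to dimension $d$, completing clients $1$ and $2$ first. This is possible because $2k<d$. Their spans intersect trivially, so $E$ stays invertible from then on.

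For each remaining mode, $u$ ranges over the unit sphere of a subspace of dimension at least $d-k+1$. The corresponding matrices in (9) span a space of dimension at least $\binom{d-k+2}2$. By (7), this exceeds the current number of roots, so some $u$ satisfies (9).

*Step 5: The case $n<d$.* Steps 3–4 give a good example in dimension $n$. Goodness is invariant under rotations. Average the square of the polynomial of Step 2 over the orthogonal group of $\mathbb R^n$. The result is a nonzero polynomial in $(a_i)$ and the Gram matrix of the $u_i$. Hence almost every federation is good within the span of its modes.

On the orthogonal complement, the iterates are multiplied by $\alpha_0$ at each round. By (10), line 1 discards exactly this component.

In all cases $v^t$ has at most $2n+1$ terms, so $4n+2$ rounds suffice. □

By Section II, the number of rounds is optimal up to a constant. Some exceptional set is unavoidable: if two clients share an eigenvector, they can exchange its eigenvalue and coefficient without affecting the deterministic part of (2).

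For $k=d$ there is no shared eigenvalue, and we prove a weaker statement.

**Proposition 2.** *Let $k=d$, with exact gradients and any $N$, $d$ and $\theta^0$. For almost every federation, only finitely many federations produce the same first $2n$ honest iterates.*

*Proof.* Consider the polynomial map $\Phi:((A_c),m^0)\mapsto(CM^tm^0)_{t<2n}$. For admissible Hessians, $m^0$ and $(b_c)$ determine each other. It suffices to find one point where $d\Phi$ is injective. Indeed, the critical set $Z$ is then a proper algebraic subset, and $\Phi^{-1}(\Phi(Z))$ is null by a dimension count. All other fibers are discrete algebraic sets, hence finite.

For $d=1$, the coefficient of $\lambda^{N-j}$ in $\det(\lambda-M)$ has lexicographic leading monomial $a_1^Ha_2^{H-1}\cdots a_j^{H-1}$. These exponent vectors are independent, so the coefficients are algebraically independent. The map from $(a_c)$ to the roots is therefore generically locally invertible.

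For general $d$, choose diagonal Hessians such that each coordinate problem is at such a point, and all $2n$ roots and poles are distinct. Choose $m^0$ with a nonzero component on every eigenvector of $M$. No such eigenvector lies in $\ker C$, since it would also be an eigenvector of $B$. Thus all $v_j\ne0$.

Take a variation in $\ker d\Phi$. The confluent Vandermonde system gives $\delta\lambda_j=0$ and $\delta v_j=0$. Differentiating $F(\lambda_j)v_j=0$ gives $\delta F(\lambda_j)v_j=0$. Each $v_j$ lies along a coordinate axis, so $\delta F_{ll'}$ vanishes at the roots of both $F_{ll}$ and $F_{l'l'}$.

For $l=l'$, the scalar case gives $\delta(A_c)_{ll}=0$. For $l\ne l'$, indexing modes by client and coordinate,

$$\delta F_{ll'}=\operatorname{avg}_c\,\delta(A_c)_{ll'}\,\frac{f_{c,l}-f_{c,l'}}{a_{c,l}-a_{c,l'}}.$$

This function has at most $2N$ simple poles, and it vanishes at $2N$ points and at infinity. It is thus zero, and its residues give $\delta(A_c)_{ll'}=0$. Finally, $\delta v_j=0$ for all $j$ gives $\delta m^0=0$. □

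**Stochastic gradients: what stays hidden.** From now on, the $\varepsilon_c^{t,h}$ are independent $\mathcal N(0,\sigma^2\mathrm{Id}/d)$ vectors with $\sigma>0$, and $y\sim\mathcal N(0,\mathrm{Id}_n)$. The server performs $R$ runs on the same federation, with fresh noise.

We use the Hardy space of series $\psi(w)=\sum_t\psi_tw^t$, with $\psi_t\in\mathbb R^d$ and $\|\psi\|^2=\sum_t\|\psi_t\|^2$. Since $1-\beta_i^2\ge1/H$,

$$\Big\langle\frac{u_i}{1-\beta_iw},\psi\Big\rangle=u_i^\top\psi(\beta_i),\qquad\|\psi(\beta_i)\|\le\sqrt H\,\|\psi\|. \tag{11}$$

For $p\in[0,1)$, let $\varphi_p(w)=(w-p)/(1-pw)$ and $z(p)=(1-p)/(1+p)$. Multiplication by $\varphi_p$ is an isometry. For $p'\in[0,1)$,

$$|\varphi_p(p')|=\frac{|z(p)-z(p')|}{z(p)+z(p')}=\tanh\Big(\frac12\Big|\log\frac{z(p)}{z(p')}\Big|\Big). \tag{12}$$

We also need Zolotarev's bound [15, Section 3]. For $0<z_-<z_+$ and every integer $r\ge1$, there are $\zeta_1,\dots,\zeta_r\in[z_-,z_+]$ such that

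$$\max_{z\in[z_-,z_+]}\prod_{j=1}^r\Big|\frac{z-\zeta_j}{z+\zeta_j}\Big|^2\le4\exp\Big(-\frac{\pi^2r}{\log(4z_+/z_-)}\Big). \tag{13}$$

**Theorem 2.** *Fix any Hessians of the form (1), and reveal them to the server. Let it perform $R$ runs of arbitrary finite lengths, with arbitrary adaptive broadcasts. Given its observations, $y$ is Gaussian. For every integer $r\ge1$, at least $n-(r+1)d$ eigenvalues of the posterior covariance are no smaller than*

$$\Big(1+\frac{16\,kdH^3R}{\sigma^2}\,e^{-\pi^2r/\ell}\Big)^{-1},\qquad \ell=\log(4+8\gamma HL). \tag{14}$$

*In particular, any estimator has $\mathbb E\sum_c\|\hat b_c-b_c\|^2$ at least $n-(r+1)d$ times (14).*

*Proof.* *Step 1: Reduction to a linear model.* The first two terms of (2) are known. Removing them leaves $\tau(h_0-h_{t+1})$ plus Gaussian noise, and neither depends on the broadcasts. The server's decisions depend only on its past observations and its own randomness. They add no factor involving $y$ to the likelihood, so the posterior is Gaussian.

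The last local step ensures $\operatorname{Cov}(e_c^t)\succeq\gamma^2\sigma^2\mathrm{Id}/d$. The map $(e_c^t)_t\mapsto(\sum_{s\le t}B_c^{t-s}e_c^s)_t$ has an inverse of norm at most $2$. The noise of a whole run thus has covariance at least $\gamma^2\sigma^2\mathrm{Id}/(4Nd)$. If $T$ is the length of the longest run, the posterior precision is bounded by the quadratic form

$$\|y\|^2+\frac{4NdH^2R}{\sigma^2}\sum_{t=1}^T\|h_0-h_t\|^2. \tag{15}$$

*Step 2: A large subspace with a small signal.* Since $\alpha(a)\le1/(1+\tau a)$, we have $1-\beta(a)\ge1/(1+\tau a)$. Hence $z(\beta_i)\in[1/(1+2\tau L),1]$. By (12) and (13), some product $\phi$ of $r$ factors $\varphi_p$ satisfies $\phi(\beta_i)^2\le4e^{-\pi^2r/\ell}$ for all $i$.

Let

$$\hat h(w)=\sum_th_tw^t=\frac1N\sum_i\frac{y_iu_i}{1-\beta_iw}.$$

Require that $h_0=0$, and that $\hat h$ vanish at the zeros of $\phi$ with multiplicity. These are at most $(r+1)d$ linear conditions on $y$. Under them, $\hat h=\phi\psi$ with $\|\psi\|=\|\hat h\|$, and (11) gives

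$$\|\hat h\|^2=\frac1N\sum_iy_i\phi(\beta_i)u_i^\top\psi(\beta_i)\le\frac{2\sqrt{nH}}N\,e^{-\pi^2r/(2\ell)}\,\|y\|\,\|\hat h\|.$$

On this subspace, the sum in (15) is at most $4nHN^{-2}e^{-\pi^2r/\ell}\|y\|^2$. The Courant–Fischer theorem gives (14). The error bound follows because the minimal mean squared error is the expected trace of the posterior covariance. □

**Stochastic gradients: what can be recovered.** The experiments of [4] use random eigenvectors and logarithmically spaced eigenvalues. We consider a similar model, with distinct eigenvalues.

**Assumption 1.** *The frames are Haar distributed, and independent of each other and of $y$. We have $\tau\mu\le1$ and $a_i\in[3/\tau,L]$. For $i\ne j$, $|\log(a_i/a_j)|$ is at least $\Delta>0$, and at least $\Delta'>0$ if $i$ and $j$ belong to the same client.*

Define

$$D=\min\Big\{\frac1{(d-k+1)\Delta},\ \frac1{d\Delta}+\frac1{\Delta'}\Big\}.$$

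**Lemma 2.** *Under Assumption 1, with probability at least $1-\eta$, the matrix $G_{ij}=u_i^\top u_j/(1-\beta_i\beta_j)$ satisfies*

$$\lambda_{\min}(G)\ge\frac{\eta^2}{n^3d}\,e^{-\pi^2D}.$$

*Proof.* *Step 1: Separation.* For $x=\tau a\in[3,H]$, differentiation gives

$$-\frac{d\log z(\beta(a))}{d\log a}=\frac2{1+\beta}\Big(1-\frac{(1-x/H)^{H-1}}{1-\beta}\Big)\ge1. \tag{16}$$

The inequality amounts to $(1-\beta)^2\ge2(1-x/H)^{H-1}$. To check it, note that $x^{j-1}\ge j$ gives $-\log(1-x/H)\ge x/(H-1)$, so the right side is at most $2e^{-x}$. The left side is at least $(1-e^{-x})^2/x^2$. This exceeds $2e^{-x}$, because $\sinh(x/2)/(x/2)>\sqrt2$ for $x\ge3$.

The numbers $\log z(\beta_i)$ thus inherit the separation of the $\log a_i$. By (12),

$$-\log\prod_{j\ne i}|\varphi_{\beta_j}(\beta_i)|\le2\sum_{l\ge1}\log\coth\frac{l\Delta}2\le\frac2\Delta\int_0^\infty\log\coth\frac s2\,ds=\frac{\pi^2}{2\Delta}. \tag{17}$$

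The same bound holds with $\Delta'$ for a product within one client.

*Step 2: Cancelling a set of modes.* For a set $S$ of indices, we construct a real rational $d\times d$ matrix $\Theta_S$. It is analytic in the closed unit disc, unitary on the circle, and satisfies

$$u_j^\top\Theta_S(\beta_j)=0\quad(j\in S),\qquad\det\Theta_S=\prod_{j\in S}\varphi_{\beta_j}.$$

Start from $\mathrm{Id}$. To add $j$, multiply on the right by $\mathrm{Id}+(\varphi_{\beta_j}-1)pp^\top$, where $p$ is the unit vector along $\Theta_S(\beta_j)^\top u_j$. For $i\notin S$, the matrix $\Theta_S(\beta_i)$ is a contraction. By (17), its determinant has modulus at least $e^{-\pi^2/(2\Delta)}$.

*Step 3: Dual functions.* Fix $i\in I_c$. We give two constructions of a function $\psi_i$ of norm $1$ with $u_j^\top\psi_i(\beta_j)=0$ for all $j\ne i$.

First, let $S$ contain all $j\ne i$, and let $\Pi$ be the projector orthogonal to the other $k-1$ modes of client $c$. The $k$-th largest singular value of $\Theta_S(\beta_i)$ is at least $|\det\Theta_S(\beta_i)|^{1/(d-k+1)}$. Hence some unit vector $p$, depending only on $(u_j)_{j\ne i}$, satisfies

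$$\|\Pi\Theta_S(\beta_i)p\|\ge e^{-\pi^2/(2(d-k+1)\Delta)}.$$

Take $\psi_i=\Theta_Sp$. Given $(u_j)_{j\ne i}$, the vector $u_i$ is uniform on the unit sphere of the range of $\Pi$.

Second, let $S$ contain the modes of the other clients. Let $p$ be a top right singular vector of $\Theta_S(\beta_i)$, and take $\psi_i=\Theta_Sp\prod_{j\in I_c\setminus\{i\}}\varphi_{\beta_j}$. Then

$$\|\psi_i(\beta_i)\|\ge e^{-\pi^2/(2d\Delta)-\pi^2/(2\Delta')},$$

and $u_i$ is uniform on the unit sphere and independent of $\psi_i$.

A coordinate of a uniform unit vector in dimension at most $d$ has modulus below $t$ with probability at most $t\sqrt d$. Use the better construction and a union bound. With probability at least $1-\eta$,

$$|u_i^\top\psi_i(\beta_i)|\ge\frac{\eta}{n\sqrt d}\,e^{-\pi^2D/2}\quad\text{for all }i.$$

For any $y\in\mathbb R^n$, (11) gives

$$y^\top Gy=\Big\|\sum_j\frac{y_ju_j}{1-\beta_jw}\Big\|^2\ge y_i^2\,|u_i^\top\psi_i(\beta_i)|^2.$$

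Averaging over $i$ concludes the proof. □

Below, $\mathsf P$ denotes $(ndH(1+1/\Delta)/\eta)^{c_0}$ for a universal constant $c_0$. In the proof, $c_0$ may change from line to line.

**Theorem 3.** *Under Assumption 1, let $\eta\in(0,1)$. Each of the following succeeds with probability at least $1-\eta$, using runs of at most $\mathsf P$ rounds.*

*(i) If the Hessians are known and $R\ge\mathsf P\sigma^2e^{\pi^2D}$, then $R$ honest runs give estimates with $\|\hat b_c-b_c\|\le\eta$ for all $c$.*

*(ii) If the Hessians are unknown, let the server use broadcasts of norm at most $\tau\Lambda$, and assume*

$$R\ge\mathsf P\,(1+\sigma^2e^{\pi^2D}),\qquad R\Lambda^2\ge\mathsf P\sigma^2e^{2\pi^2D}.$$

*It can then output a federation such that, up to the order of the clients, $\|\hat A_c-A_c\|\le\eta\|A_c\|$ and $\|\hat b_c-b_c\|\le\eta$ for all $c$.*

*Proof.* We allow failure probability $\eta/4$ for each of the four random events below.

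*Step 1: Truncation.* Let $V$ be the $n\times md$ matrix with rows $(u_i^\top,\beta_iu_i^\top,\dots,\beta_i^{m-1}u_i^\top)$. The matrix $G-VV^\top$ is positive semidefinite, with trace at most $nHe^{-2m/H}$. Since $D\le1/\Delta$, we can fix $m\le\mathsf P$ so that, on the event of Lemma 2,

$$s^2:=\lambda_{\min}(VV^\top)\ge e^{-\pi^2D}/\mathsf P.$$

*Step 2: Estimation.* The noise in $o^{t+1}/\tau$ has second moment at most $(t+1)\sigma^2$. In case (i), subtract the known terms of (2) and average over the runs. By Markov's inequality, this estimates $g=(g_t)_{t<m}$ within $\epsilon_g=\mathsf P\sigma/\sqrt R$. Since $g=V^\top\operatorname{diag}((1-\beta_i)/N)\,y$, least squares recovers $y$ within $NH\epsilon_g/s$. This proves (i).

In case (ii), divide the runs evenly into $d+1$ groups, and use $2m+2$ rounds per run. In one group, always broadcast $0$. In group $j$, do the same except for $\theta^1=\tau\Lambda\mathbf e_j$. By (2), this estimates $g$ and $K_0,\dots,K_{2m}$. We have

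$$\widetilde K_t:=\beta_0K_t-K_{t+1}=\sum_i\kappa_i\beta_i^tu_iu_i^\top,\qquad\kappa_i=\frac{-\omega_i(\beta_i-\beta_0)}N.$$

Here $\kappa_i\in[1/(8N),1/N]$, because $\beta_0\le1/e$, $\beta_i\ge2/3$ and $\alpha_i\le e^{-3}$. With $X=\operatorname{diag}(\sqrt{\kappa_i})V$ and $\mathsf B=\operatorname{diag}(\beta_i)$, the block Hankel matrices factor as

$$\mathsf H_0=(\widetilde K_{t+t'})_{t,t'<m}=X^\top X,\qquad\mathsf H_1=(\widetilde K_{t+t'+1})_{t,t'<m}=X^\top\mathsf BX.$$

By Markov's inequality, the estimation errors are at most $\epsilon_g$ for $g$, and $\epsilon_K=\epsilon_g/\Lambda$ for $\mathsf H_0$ and $\mathsf H_1$. The server outputs any federation of the form (1), with all $a_i\in[3/\tau,L]$, that fits the estimates within these tolerances. The true federation qualifies. We mark the output with primes.

*Step 3: Matching the modes.* Let $Y$ be the pseudoinverse of $X$, so that $XY=\mathrm{Id}$ and $\|Y\|^2\le8N/s^2$. Set $O=X'Y$ and $\delta=16N\epsilon_K/s^2$. Then

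$$\|O^\top O-\mathrm{Id}\|\le\delta,\qquad\|O^\top\mathsf B'O-\mathsf B\|\le\delta.$$

For $c_0$ large in the statement, the hypotheses make $\delta$ and $\epsilon_g/s$ smaller than all the inverse polynomial quantities needed below.

It follows that $\|\mathsf B'O-O\mathsf B\|\le3\delta$, and hence $|O_{li}|\,|\beta'_l-\beta_i|\le3\delta$. Each column of $O$ has an entry of modulus at least $(2n)^{-1/2}$. So each $\beta_i$ is within $3\sqrt{2n}\,\delta$ of some $\beta'_l$.

By (12) and (16), the $\beta_i$ are separated by at least $\tanh(\Delta/2)/H$. The matching is therefore a bijection, and all unmatched entries of $O$ have modulus at most $\mathsf P\delta$. After relabeling the output modes and changing signs of pairs $(u'_i,y'_i)$, we have $\|O-\mathrm{Id}\|\le\mathsf P\delta$.

Now (16) gives $|\log(a'_i/a_i)|\le2H|\beta'_i-\beta_i|\le\mathsf P\delta$. The identity $X'^\top O-X^\top=(\mathsf H'_0-\mathsf H_0)Y$ gives $\|X'-X\|\le\mathsf P\delta$. Looking at the first block, $\|u'_i-u_i\|$ and $|\kappa'_i-\kappa_i|$ are at most $\mathsf P\delta$.

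*Step 4: Coefficients and clients.* Write $g=X^\top\tilde y$, with $\tilde y_i=(1-\beta_i)y_i/(N\sqrt{\kappa_i})$. Then $O^\top\tilde y'-\tilde y=Y^\top(g'-g)$. On the event $\|y\|^2\le4n/\eta$, this gives $\|y'-y\|\le\mathsf P(\delta+\epsilon_g/s)$.

Finally, with probability at least $1-\eta/4$, all modes of different clients satisfy $|u_i^\top u_j|\ge\eta/(4n^2\sqrt d)$. The $k$ orthogonal modes of an output client must then be matched to the $k$ modes of a single true client. The claim follows from (1). □

**A sharp threshold.** The exponents of Theorems 2 and 3 agree.

**Corollary 1.** *Fix $\sigma>0$ and $\epsilon,\eta\in(0,1)$. Under Assumption 1, let the $a_i$ form a geometric grid from $3/\tau$ to $L$, and put*

$$\mathcal T=\frac{\pi^2Nk}{d\,\log(\gamma HL)}.$$

*Consider problems along which $\gamma HL\to\infty$ and $\log(ndH)=o(\mathcal T)$. Assume either that $k=o(d)$, or that $d=o(N)$ and the grid points are dealt to the clients in cyclic order.*

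- *If $R\ge e^{(1+\epsilon)\mathcal T}$, then eventually a probing server reconstructs the federation to accuracy $\eta$, with probability at least $1-\eta$. If the Hessians are known, honest runs suffice.*
- *If $R\le e^{(1-\epsilon)\mathcal T}$, then every server has $\mathbb E\sum_c\|\hat b_c-b_c\|^2\ge(\epsilon-o(1))\,n$, even if it knows the Hessians. The estimator $\hat b_c=0$ has error $n$.*

*Proof.* We have $\Delta=\log(\tau L/3)/(n-1)$, and we may take $\Delta'=N\Delta$ in the cyclic case. In both cases, $\pi^2D\le(1+o(1))\mathcal T$ and $\mathsf P=e^{o(\mathcal T)}$. The first claim is Theorem 3 with $\Lambda=e^{\pi^2D/2}$.

For the second claim, fix $0<\epsilon'<\epsilon$ and apply Theorem 2 with $r=\lceil(1-\epsilon')n/d\rceil$. The quantity (14) tends to $1$. Since $n/d\to\infty$, we have $n-(r+1)d=(\epsilon'-o(1))n$. Let $\epsilon'$ tend to $\epsilon$. □

## IV. NUMERICAL ILLUSTRATIONS

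The examples below follow from the formulas and can be checked by hand.

**SCAFFOLD separates what FEDAVG cannot.** Take $d=k=1$, $N=H=2$ and $\gamma=1$, so that $\beta(a)=a/2$. Compare the curvatures $(0.9,0.2)$ and $(0.6,0.3)$, with $b_c=1/(2-a_c)$. Both federations give the FEDAVG recursion $\theta^{t+1}=0.325\,\theta^t+1$. From $\theta^0=0$, the iterates are:

| Run | $\theta^1$ | $\theta^2$ | $\theta^3$ |
|---|---|---|---|
| FEDAVG, either federation | 1 | 1.325 | 1.430625 |
| SCAFFOLD, $(0.9,0.2)$ | 1 | 1.325 | 1.3755 |
| SCAFFOLD, $(0.6,0.3)$ | 1 | 1.325 | 1.41825 |

A server that stalls obtains $\tau g_t=(0.45^t+0.1^t)/2$ for the first federation and $(0.3^t+0.15^t)/2$ for the second. Doubling the rates returns the curvatures.

**Size of the threshold.** Solving $\log R=\mathcal T$ gives a critical number of clients

$$N^\star=\frac{d}{\pi^2k}\,\log(\gamma HL)\,\log R.$$

For $\gamma HL=100$ and $R=10^6$, this corresponds to about $6.4\,d$ samples in the whole federation. It is only the leading term, and the polynomial factors matter at such sizes. The exponent depends on the number of samples per dimension, rather than on the number of clients alone. For instance, on the same grid with $n\le d$, $2k\le d$ and $\gamma HL\ge6$, we have $D=O(1)$, so polynomially many runs suffice with $\Lambda=1$.

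## V. DISCUSSION AND PERSPECTIVES

The eigenspace rates that govern the convergence of SCAFFOLD also identify its clients. With exact gradients, two local steps are enough for the global models to expose the local objectives. With noise, reconstruction has a sharp cost, and on log-spaced spectra the number of clients needed to prevent it grows with $\log(\gamma HL)$.

Our results have several limits.

- For full-rank clients, we prove only finite ambiguity from an honest run. Uniqueness is proved for a probing server.
- Algorithm 1 assumes exact arithmetic. Our noise-tolerant recovery of unknown Hessians uses probes, and we do not bound its computation time.
- With unknown Hessians, the sharp exponent uses large probes. For $\Lambda=1$, our upper bound is $e^{(2+o(1))\mathcal T}$.
- Theorem 2 protects the linear terms on average. It does not provide differential privacy.

The analysis also suggests a partial defense. Suppose that the control variates are initialized with exact gradients, as $\xi_c^0=(\bar A\theta^0-\bar b)-(A_c\theta^0-b_c)$, where bars denote averages over clients. This costs one aggregation. The algorithm depends on $b_c$ only through $b_c-\xi_c^0=\bar b+(A_c-\bar A)\theta^0$, so its iterates then involve the linear terms only through their mean. The matrix $F$ is unchanged, however, and lines 1–3 of Algorithm 1 still recover the Hessians of a good federation whenever all roots are excited. Whether a drift correction can hide the Hessians as well, while keeping the accelerated rate of [4], remains open.
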